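\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Complex}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hn}{\mathsf{H}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Inexactness and Doubly Exponential Error Amplification in OPF Relaxations with Convex Models of Delta Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-definite relaxation of AC optimal power flow (AC-OPF) with delta connections is exact whenever its optimal voltage matrix has rank one, and its failures in simulation have been attributed to amplified numerical error. We show that no convex model of the delta device removes this amplification, not even the convex hull. The models considered are those that are valid around the operating voltage and meet the network only through the bus voltage matrix and the per-phase powers.

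Every such model leaves a relaxation gap when nodal prices exist and violate an explicit linear condition across phases. For loss minimization with fixed loads and slack voltage limits, this happens for almost all light loads. We also construct feeders with $n$ delta loads, untransposed lines and binding voltage limits on which the standard relaxation is exact, yet every such model turns an error $\varepsilon$ in the substation power into a cost error of order at least $\varepsilon^{2^{-n}}$. The exponent is sharp when delta currents are bounded. The error is linear in $\varepsilon$ both for the AC problem and for the relaxation with wye loads. On a variant of these feeders, the trace penalty needs a weight below $2^{-2^n}$ before its solution approaches the optimum.
\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$\mathcal V,\mathcal D$] All buses, and buses with delta devices.
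\item[$z_{jk},y_{jk}$] Line impedance and admittance.
\item[$V_j,v$] Voltage at bus $j$, and substation voltage.
\item[$s_j,s_{\Delta,j}$] Wye injection and delta consumption.
\item[$\sigma_j$] Per-phase power drawn by a delta device.
\item[$W,X_j,\rho_j$] Surrogates for $VV^\Hn$, $V_jI_{\Delta,j}^\Hn$, $I_{\Delta,j}I_{\Delta,j}^\Hn$.
\item[$N_j(W)$] Power sent from bus $j$ into the network.
\item[$\mathcal K_j,\mathcal U_j$] Convex device model and its voltage range.
\item[$\pi_j$] Nodal prices of the three phases of bus $j$.
\item[$\lambda$] Weight of the trace penalty.
\end{IEEEdescription}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{O}{ptimal} power flow (OPF) is NP-hard even on tree networks \cite{lehmann}. Its convex relaxations are nevertheless exact on single-phase radial networks under several sufficient conditions \cite{low}, although counterexamples exist outside these conditions \cite{kocuk}. The semi-definite program (SDP) relaxation was carried over to three-phase networks with wye connections in \cite{dallanese,gan}, and conditions for its exactness are given in \cite{zcl}.

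Delta connections were added by Zhao, Dall'Anese and Low \cite{zhao} through one more positive semi-definite block per bus. In their simulations this block did not have rank one. Zhou, Zamzam, Low and Sidiropoulos \cite{source} proved that its rank is immaterial: if the optimal voltage matrix $W$ has rank one, an optimal AC solution can be recovered. They also observed that a small error in $W$ can become a large error in the delta block, which they called the \emph{spectrum error}. To contain it they penalized the squared delta currents with a weight $\lambda$. They proved that, if the relaxation attains its optimum, any limit point as $\lambda\to0$ with a rank-one $W$ is globally optimal. The relaxation has since been extended to voltage-dependent loads \cite{claeys} and used as a benchmark \cite{byeon}. An empirical study of related penalties is given in \cite{venzke}.

One might hope to improve \cite{source} by describing the delta device more tightly, for example with current limits, valid inequalities or higher moments. One might also hope for a useful estimate of how small the solver tolerance and $\lambda$ must be. This paper proves lower bounds in both directions. We allow any convex device model that is valid in a neighborhood of the operating voltage and that interacts with the network through the bus voltage matrix and the per-phase powers.
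\begin{enumerate}
\item If nodal prices exist, the relaxation can be exact only when they satisfy a linear condition at each delta bus (Theorem~\ref{thm:price}). For consuming loads at nearly balanced voltages, the phases joined by a load must have equal prices. In loss minimization with fixed loads and slack voltage limits, the condition fails for almost all light loads (Corollary~\ref{cor:generic}).
\item There are feeders with $n$ delta loads and binding voltage limits on which the relaxation of \cite{source} is exact, but an error $\varepsilon$ in the substation power changes the relaxed cost by at least $c\,\varepsilon^{2^{-n}}$ (Theorem~\ref{thm:cascade}). This holds for every model and for almost every lossy line impedance. A matching upper bound holds when delta currents are bounded. The AC problem, and the relaxation with wye loads, change by at most $C^n\varepsilon$.
\item On a variant that satisfies the hypotheses of the convergence theorem of \cite{source}, the penalized solution stays a constant distance from the optimum for every $\lambda\ge2^{-2^n}$ (Theorem~\ref{thm:penalty}).
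\end{enumerate}

Chains of square roots are a known source of ill-conditioning in SDP. They appear in Sturm's analysis of error bounds \cite{sturm,sremac} and, read backwards, in Khachiyan's example of solutions of exponential size; see \cite{pataki,odonnell}. Hu \cite{hu} recently obtained linearly growing singularity degree for relaxations of binary programs. We borrow the idea of such a chain. Our contribution is to show that convexifying a delta load necessarily creates one link, and that a feeder joins these links although its AC problem contains no such chain.

Section~\ref{sec:model} defines the network and the class of relaxations. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:other} treats other formulations. Section~\ref{sec:discussion} discusses limitations.

\section{System Model}\label{sec:model}
\subsection{Network Structure}
We use the model of \cite{zhao,source}. A bar denotes complex conjugation, and $\circ$ and $/$ denote the entrywise product and quotient of vectors. Norms are Euclidean or Frobenius, and $\one=(1,1,1)^\T$.

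The network is a tree with bus set $\mathcal V$. The substation is bus $0$, with fixed voltage
\[
v:=(1,e^{-2\pi\iu/3},e^{2\pi\iu/3})^\T .
\]
Line $j\sim k$ has an invertible impedance $z_{jk}=z_{kj}\in\Complex^{3\times3}$ and admittance $y_{jk}=z_{jk}^{-1}$. We call it \emph{lossy} if $G_{jk}:=(y_{jk}+y_{jk}^\Hn)/2\succ0$. Bus $j$ has shunt admittance $y_j$. For a Hermitian matrix $W$ with $3\times3$ blocks $W_{jk}$, let
\[
N_j(W):=\diag(W_{jj}y_j^\Hn)+\sum_{k\sim j}\diag\big((W_{jj}-W_{jk})y_{jk}^\Hn\big).
\]
Without shunts, summation over the buses gives the loss formula
\begin{equation}\label{eq:loss}
\sum_j\re\one^\T N_j(xx^\Hn)=\sum_{j\sim k}(x_j-x_k)^\Hn G_{jk}(x_j-x_k),
\end{equation}
in which each line is counted once.

Delta devices are located at the buses in $\mathcal D\subseteq\mathcal V\setminus\{0\}$. Their currents $I_{\Delta,j}$ and consumptions $s_{\Delta,j}$ are indexed by the pairs $ab,bc,ca$. With
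\[
\Gamma:=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix},
\]
the consumption and the power $\sigma_j$ drawn from the three phases are
\begin{equation}\label{eq:device}
s_{\Delta,j}=\diag(\Gamma V_jI_{\Delta,j}^\Hn),\qquad
\sigma_j=\diag(V_jI_{\Delta,j}^\Hn\Gamma).
\end{equation}
We set $\sigma_j=0$ for $j\notin\mathcal D$. The AC-OPF problem is
\begin{subequations}\label{eq:opf}
\begin{align}
\text{minimize}\quad&f(s,s_\Delta)\\
\text{subject to}\quad&s_j-\sigma_j=N_j(W),\label{eq:balance}\\
&s_j\in\mathcal S_j,\quad s_{\Delta,j}\in\mathcal S_{\Delta,j},\\
&V_{\min}^2\one\le\diag(W_{jj})\le V_{\max}^2\one,\label{eq:limits}\\
&W=VV^\Hn,\quad V_0=v,\\
&\text{\eqref{eq:device} and }V_j\in\mathcal U_j\text{ for }j\in\mathcal D.
\end{align}
\end{subequations}
The cost $f$ is convex, and the sets $\mathcal S_j$ and $\mathcal S_{\Delta,j}$ are convex and compact. The set $\mathcal U_j\subseteq\Complex^3$ is the voltage range that a model of the device may exploit. It may encode limits on magnitudes, angles, line-to-line voltages or unbalance. The choice $\mathcal U_j=\Complex^3$ gives the problem of \cite{source}.

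\subsection{Convex Models of a Delta Device}
\begin{definition}\label{def:model}
A \emph{convex model} at $j\in\mathcal D$ is a convex set $\mathcal K_j$ that contains $(V_jV_j^\Hn,\sigma_j,s_{\Delta,j})$ whenever \eqref{eq:device} holds for some $I_{\Delta,j}$, with $V_j\in\mathcal U_j$ and $s_{\Delta,j}\in\mathcal S_{\Delta,j}$.
\end{definition}

The smallest model is the convex hull of these points. A model may be described with any number of auxiliary variables, and it need not be tractable. Each choice of models gives a relaxation
\begin{subequations}\label{eq:relax}
\begin{align}
\text{minimize}\quad&f(s,s_\Delta)\\
\text{subject to}\quad&\text{\eqref{eq:balance}--\eqref{eq:limits}},\\
&W\succeq0,\quad W_{00}=vv^\Hn,\label{eq:psd}\\
&(W_{jj},\sigma_j,s_{\Delta,j})\in\mathcal K_j\text{ for }j\in\mathcal D.
\end{align}
\end{subequations}
It has a \emph{gap} if its infimum is smaller than that of \eqref{eq:opf}.

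The \emph{standard model} of \cite{zhao,source} requires matrices $X_j,\rho_j$ with\footnote{In \cite{source} this block is also present at buses without delta devices. Omitting it there can only tighten the relaxation.}
\begin{equation}\label{eq:standard}
\begin{bmatrix}W_{jj}&X_j\\X_j^\Hn&\rho_j\end{bmatrix}\succeq0,\qquad
\begin{aligned}s_{\Delta,j}&=\diag(\Gamma X_j),\\ \sigma_j&=\diag(X_j\Gamma).\end{aligned}
\end{equation}
We write $\mathcal K^R$ for the set obtained by adding the current limit $\tr\rho_j\le R$. The \emph{penalized relaxation} uses the standard model and the cost
\begin{equation}\label{eq:penalty}
f(s,s_\Delta)+\lambda\sum_{j\in\mathcal D}\tr\rho_j,\qquad\lambda>0.
\end{equation}
Algorithm~2 of \cite{source} solves this problem for a small $\lambda$, and reports failure if $W$ has rank greater than one.

\subsection{Sensitivity of a Delta Device}
Fix a consumption $s_\Delta$ and drop the bus index. If $\Gamma V$ has no zero entry, then \eqref{eq:device} determines
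\[
I_\Delta(V)=\overline{s_\Delta/(\Gamma V)},\qquad
\sigma(V)=V\circ\Gamma^\T\big(s_\Delta/(\Gamma V)\big).
\]
The map $\sigma$ is holomorphic. It satisfies $\one^\T\sigma(V)=\one^\T s_\Delta$ and
\begin{equation}\label{eq:scale}
\sigma(tV)=\sigma(V)\qquad\text{for }t\ne0.
\end{equation}
The pair $ab$ contributes $s_\Delta^{ab}V^a/(V^a-V^b)$ to $\sigma^a$, and the rest of $s_\Delta^{ab}$ to $\sigma^b$. Differentiating these terms gives, for $h\in\Complex^3$,
\begin{equation}\label{eq:L}
D\sigma(V)(V\circ h)=Lh,\qquad L:=\Gamma^\T\diag(\kappa)\Gamma,
\end{equation}
where $\kappa^{ab}:=-s_\Delta^{ab}V^aV^b/(V^a-V^b)^2$, and likewise for $bc$ and $ca$. At $V=v$ we have $\kappa=s_\Delta/3$.

\section{Main Results}\label{sec:main}
All our lower bounds rest on the following lemma. It averages two physical operating points whose voltages differ mainly in magnitude.

\begin{lemma}\label{lem:two}
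Fix $s_\Delta\in\mathcal S_\Delta$ and an interior point $V^\circ$ of $\mathcal U$ such that $\Gamma V^\circ$ has no zero entry. There are $r,C>0$ with the following property. If $\|x-V^\circ\|\le r$, $\|e\|\le r$ and $0\le\gamma\le r$, then there is a vector $\hat\sigma$ such that $(xx^\Hn+ee^\Hn,\hat\sigma,s_\Delta)$ belongs to every convex model and
\begin{equation}\label{eq:shift}
\|\hat\sigma-\sigma(x)+\gamma D\sigma(x)e\|\le C\|e\|^2.
\end{equation}
In the standard model, this point can be represented with
\begin{equation}\label{eq:trace}
\big|\tr\rho-\|I_\Delta(V^\circ)\|^2\big|\le C\big(\|x-V^\circ\|+\gamma^2+\|e\|^2\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\delta:=\gamma/\sqrt{1+\gamma^2}$ and
\[
V^\pm:=\sqrt{1\pm\delta}\;x\pm\sqrt{1\mp\delta}\;e.
\]
For small $r$, both vectors lie in $\mathcal U$ and $\Gamma V^\pm$ has no zero entry. We have $[V^+\ V^-]=\sqrt2\,[x\ e]\,Q$, where
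\begin{equation}\label{eq:Q}
Q:=\frac1{\sqrt2}\begin{bmatrix}\sqrt{1+\delta}&\sqrt{1-\delta}\\ \sqrt{1-\delta}&-\sqrt{1+\delta}\end{bmatrix}
\end{equation}
is orthogonal. Hence the two matrices $V^\pm(V^\pm)^\Hn$ have average $xx^\Hn+ee^\Hn$. Let $\hat\sigma$ be the average of $\sigma(V^\pm)$. Membership in every model then follows from convexity.

Put $\theta:=\sqrt{(1-\delta)/(1+\delta)}$. By \eqref{eq:scale},
\[
\hat\sigma=\tfrac12\sigma(x+\theta e)+\tfrac12\sigma(x-\theta^{-1}e).
\]
Since $(\theta-\theta^{-1})/2=-\gamma$, Taylor's theorem gives \eqref{eq:shift}.

In the standard model, take $X$ and $\rho$ to be the averages of their values at $V^\pm$. Then $\tr\rho$ is the average of the smooth function $\|I_\Delta(\cdot)\|^2$ at $V^\pm$. The differences $V^\pm-x$ are $O(\gamma+\|e\|)$, and their average is $O(\gamma^2+\gamma\|e\|)$. Expanding at $x$ gives \eqref{eq:trace}.
\end{IEEEproof}

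\begin{remark}[Spectrum Error]
Keep $\gamma>0$ fixed. The second eigenvalue of $xx^\Hn+ee^\Hn$ is at most $\|e\|^2$. Yet if $L\neq0$, a suitable direction of $e$ moves power of order $\|e\|$ between the phases. The example in \cite[Remark~1]{source} obtains amplification from a very large $\rho$. Lemma~\ref{lem:two} shows that square-root amplification remains when $\rho$ is close to its physical value, however narrow the neighborhood $\mathcal U$ is.
\end{remark}

\subsection{Inexactness in the Presence of Nodal Prices}
For extra wye demands $d=(d_j)_{j\in\mathcal V}$, let $F(d)$ be the optimal value of \eqref{eq:opf} with $s_j-\sigma_j-d_j$ on the left of \eqref{eq:balance}. We say that \emph{nodal prices $\pi$ exist} if $F$ is finite near $0$ and
\[
F(d)=F(0)+\re(\pi^\Hn d)+o(\|d\|).
\]

\begin{theorem}\label{thm:price}
Suppose that \eqref{eq:opf} has an optimal solution and that nodal prices $\pi$ exist. Let $j\in\mathcal D$ be a bus whose optimal voltage $V_j^*$ is interior to $\mathcal U_j$, with no zero entry in $\Gamma V_j^*$. Let $L_j$ be the matrix \eqref{eq:L} at $(V_j^*,s_{\Delta,j}^*)$. If
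\begin{equation}\label{eq:price}
L_j\bar\pi_j\ne0,
\end{equation}
then \eqref{eq:relax} has a gap for every choice of convex models.
\end{theorem}
\begin{IEEEproof}
As $L_j=L_j^\T$, there is $h$ with $m:=\re(\pi_j^\Hn L_jh)>0$. For small $\tau>0$, define at bus $j$
\[
e_j:=\tau V_j^*\circ h,\qquad x_j^\phi:=(V_j^*)^\phi\sqrt{1-\tau^2|h^\phi|^2}.
\]
At the other buses put $x_k:=V_k^*$ and $e_k:=0$. The matrix $W:=xx^\Hn+ee^\Hn$ has the same diagonal as $V^*(V^*)^\Hn$ and differs from it by $O(\tau^2)$. It satisfies \eqref{eq:limits} and \eqref{eq:psd}.

Apply Lemma~\ref{lem:two} at bus $j$ with a fixed $\gamma>0$. By \eqref{eq:L}, the model admits
\[
\sigma_j=\sigma_j^*-\gamma\tau L_jh+O(\tau^2).
\]
Keep $s^*$, $s_\Delta^*$ and the other $\sigma_k^*$. The resulting point has cost $F(0)$. It satisfies \eqref{eq:relax} with extra demands $d(\tau)$, where $d_j(\tau)=\gamma\tau L_jh+O(\tau^2)$ and $d_k(\tau)=O(\tau^2)$ for $k\ne j$.

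The AC problem with extra demands $-d(\tau)$ has a feasible point of cost at most
\[
F(-d(\tau))+\tau^2=F(0)-\gamma m\tau+o(\tau).
\]
The midpoint of these two points is feasible for \eqref{eq:relax} with no extra demand. Its cost is at most $F(0)-\gamma m\tau/2+o(\tau)$, which is below $F(0)$ for small $\tau$.
\end{IEEEproof}

To interpret \eqref{eq:price}, note that
\[
\pi_j^\T L_j\bar\pi_j=\sum_{\psi\in\{ab,bc,ca\}}\kappa^\psi\,|(\Gamma\pi_j)^\psi|^2.
\]
Suppose that the nonzero $\kappa^\psi$ lie in an open half-plane bounded by a line through $0$. This holds for a single line-to-line load, and for consuming loads at voltages close enough to $v$. Exactness then requires equal active and reactive prices on any two phases joined by a load. The next result shows how exceptional this is in the basic loss minimization problem.

\begin{corollary}\label{cor:generic}
Let all lines be lossy, with no shunts. Let $\mathcal D\ne\emptyset$, let $V_{\min}<1<V_{\max}$, and let $v$ be interior to each $\mathcal U_j$. Take $f=\re\one^\T s_0$, with $0$ interior to $\mathcal S_0$. Fix the remaining powers, and collect them in
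\[
\ell:=\big((s_j)_{j\ne0},(s_{\Delta,j})_{j\in\mathcal D}\big).
\]
For almost every $\ell$ in a ball around $0$, relaxation \eqref{eq:relax} has a gap for every choice of convex models.
\end{corollary}
\begin{IEEEproof}
For $\ell=0$, the flat profile $V_j=v$ solves the power flow equations. The Jacobian there is invertible, because the admittance matrix with bus $0$ deleted has a positive definite Hermitian part. For small $\ell$ there is thus a locally unique solution $V(\ell)$, which is real analytic in $\ell$ and feasible.

The cost is the fixed net demand plus the loss \eqref{eq:loss}. The loss is a positive definite form in the deviation from the flat profile. Any feasible point that costs no more than $V(\ell)$ is therefore within $O(\|\ell\|)$ of that profile, and so equals $V(\ell)$. Hence $V(\ell)$ is optimal, and nodal prices exist and are analytic in $\ell$.

For $j\ne0$, let $t_j:=\sigma_j(v)-s_j$ be the net withdrawal at the flat profile. The loss is $q(t)+O(\|\ell\|^3)$ for a positive definite real quadratic form $q$. It follows that $\pi_j=\one+\nabla_jq(t)+O(\|\ell\|^2)$. Since $L_j\one=0$, for $j\in\mathcal D$ we get
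\[
L_j\bar\pi_j=\tfrac13\Gamma^\T\diag(s_{\Delta,j})\,\Gamma\,\overline{\nabla_jq(t)}+O(\|\ell\|^3).
\]
For any $s_\Delta$, the wye powers can make $\nabla q(t)$ arbitrary. The quadratic term is therefore not identically zero. So the analytic function $L_j\bar\pi_j$ vanishes only on a null set, and Theorem~\ref{thm:price} applies elsewhere.
\end{IEEEproof}

By \cite[Theorem~1]{source}, an optimal $W$ of rank one in the standard relaxation excludes a gap. For the loads in Corollary~\ref{cor:generic}, no such $W$ exists, even in exact arithmetic.

\subsection{Amplification Along a Feeder}\label{sec:feeder}
We now turn to instances on which the standard relaxation is exact. Consider a path with buses $0,1,\dots,n+1$, where $n\ge1$. All lines have the same impedance $z=y^{-1}$, and there are no shunts. The limits are $0<V_{\min}<V_{\max}=1$. The substation thus sits at the upper limit, as in the experiments of \cite{source}.

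Each of the buses $1,\dots,n$ has a balanced delta load and a matching wye generator:
\[
s_{\Delta,j}=s_j=p\one,
\]
where $p>0$ is arbitrary. These buses share a range $\mathcal U$ with $v$ in its interior. At $v$ we have
\begin{equation}\label{eq:flat}
\sigma(v)=p\one,\quad\|I_\Delta(v)\|^2=p^2,\quad Lh=ph\ \text{ if }\one^\T h=0.
\end{equation}
The \emph{flat solution} $V_j=v$ therefore balances every bus with no line current.

\begin{assumption}\label{as:line}
The line is lossy, and the three entries of $v\circ(y^\T\bar v)$ do not lie on a common closed ray from the origin.
\end{assumption}

The second condition excludes only a null set of impedances, which contains the perfectly transposed lines. For example, $z=\diag(1+2\iu,\,2+\iu,\,1+\iu)$ satisfies the assumption.

A \emph{state} of the feeder is a tuple $(W,\sigma_1,\dots,\sigma_n)$ that satisfies \eqref{eq:psd}, the limits \eqref{eq:limits} at all buses, and the balance equations and device models at buses $1,\dots,n$. For a state, put
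\[
s_0:=N_0(W),\qquad\dev(W):=\max_{j,k}\|W_{jk}-vv^\Hn\|.
\]
In the \emph{wye version} of the feeder, the $n$ loads are reconnected in wye, so that $\sigma_j=p\one$.

From here on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $z,p,V_{\min},\mathcal U$, and on $R$ where it appears. They never depend on $n$, $\varepsilon$, $\lambda$ or the choice of models. We first bound the deviation from above.

\begin{lemma}\label{lem:upper}
Every state for $\mathcal K^R$ satisfies
\[
\dev(W)\le C\|s_0\|^{2^{-n}}.
\]
The bound $\dev(W)\le C^n\|s_0\|$ holds for every state of the wye version. It also holds for every state of the standard model with $W$ of rank one, and hence for every AC solution within the voltage limits.
\end{lemma}
\begin{IEEEproof}
Factor $W=\Phi\Phi^\Hn$ with as few columns as possible. Since $W_{00}=vv^\Hn$, a unitary change of columns gives block rows $\Phi_j=[x_j\ E_j]$ with $x_0=v$ and $E_0=0$. Let
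\[
\xi_j:=x_j-v,\quad\alpha_j:=\|E_j\|,\quad u_j:=\max_{k\le j}\big(\|\xi_k\|+\alpha_k^2\big).
\]
The upper voltage limit gives $\|x_j\|^2+\alpha_j^2\le3$. Hence $u_j\le C$, $\dev(W)\le Cu_{n+1}$, and
\begin{equation}\label{eq:headroom}
\alpha_j^2\le2\sqrt3\,\|\xi_j\|.
\end{equation}
From $s_0=-v\circ\overline{y\xi_1}$ and \eqref{eq:headroom} we get $u_1\le C\|s_0\|$.

Let $1\le j\le n$, and suppose first that $u_j\le1/4$. The entries of $x_j$ and of $\Gamma x_j$ then have modulus at least $3/4$. The balance equation at bus $j$ reads
\begin{multline*}
p\one-\sigma_j=x_j\circ\overline{y(2\xi_j-\xi_{j-1}-\xi_{j+1})}\\
+\diag\big(E_j(2E_j-E_{j-1}-E_{j+1})^\Hn y^\Hn\big).
\end{multline*}
Solving for $\xi_{j+1}$ gives
\[
\|\xi_{j+1}\|\le C\big(u_j+\|\sigma_j-p\one\|+\sqrt{u_j}\,\alpha_{j+1}\big).
\]
By \eqref{eq:headroom}, $C\sqrt{u_j}\,\alpha_{j+1}\le\frac12\|\xi_{j+1}\|+C'u_j$. Absorbing this term and using \eqref{eq:headroom} again, we obtain
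\begin{equation}\label{eq:step}
u_{j+1}\le C\big(u_j+\|\sigma_j-p\one\|\big).
\end{equation}

In the standard model, the Schur complement of \eqref{eq:standard} shows that $X_j=\Phi_jB$, where $B:=\Phi_j^\dagger X_j$ satisfies $\|B\|^2\le\tr\rho_j$. Here $\dagger$ denotes the pseudo-inverse. Write the first row of $B$ as $I^\Hn$, and put $\nu:=\alpha_j\sqrt{\tr\rho_j}$. Then $\|X_j-x_jI^\Hn\|\le\nu$, so
\[
p\one=(\Gamma x_j)\circ\bar I+O(\nu),\qquad\sigma_j=x_j\circ\Gamma^\T\bar I+O(\nu).
\]
Eliminating $I$ gives $\sigma_j=\sigma(x_j)+O(\nu)$. By \eqref{eq:flat},
\[
\|\sigma_j-p\one\|\le C(\|\xi_j\|+\nu).
\]

For $\mathcal K^R$ we have $\nu\le\sqrt{Ru_j}$, so \eqref{eq:step} yields $u_{j+1}\le C\sqrt{u_j}$. If $W$ has rank one, then $\nu=0$, and in the wye version $\sigma_j=p\one$. In these two cases $u_{j+1}\le Cu_j$. Both recursions also hold when $u_j>1/4$, because $u_{j+1}$ is bounded. Taking $C\ge1$ and iterating gives $u_{n+1}\le C^2u_1^{2^{-n}}$ and $u_{n+1}\le C^nu_1$, respectively.
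\end{IEEEproof}

For the lower bound we need a transfer of power between phases that lowers all three voltage magnitudes at the next bus. The last property in the following lemma is needed for Theorem~\ref{thm:penalty}.

\begin{lemma}\label{lem:direction}
Under Assumption~\ref{as:line}, there are $h\in\Complex^3$ and a pair $\psi\in\{ab,bc,ca\}$ with $\one^\T h=0$ and $0<p\|h\|\le1$, such that $w:=p\,\bar v\circ\big(z(v\circ\bar h)\big)$ satisfies
\begin{align}
&\re w^\phi>|h^\phi|^2\quad\text{for each phase }\phi,\label{eq:w1}\\
&\re\big[\,\overline{(\Gamma v)^\psi}\,(\Gamma(v\circ w))^\psi\big]<0.\label{eq:w2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $A:=\diag(\bar v)\,z\diag(v)$, so that $w=pA\bar h$. Let $H$ be the complex subspace of vectors with zero sum.

Suppose that no $g\in H$ makes all entries of $\re(Ag)$ positive. Separating the subspace $\re(AH)$ from the open positive orthant gives a real vector $\mu\ge0$, $\mu\neq0$, with $\re(\mu^\T Ag)=0$ on $H$. As $H$ is a complex subspace, $\mu^\T Ag=0$ on $H$. So $A^\T\mu$ is a nonzero multiple of $\one$, and $\mu$ is a multiple of $A^{-\T}\one=v\circ(y^\T\bar v)$. This contradicts Assumption~\ref{as:line}. Hence some $g_1\in H$ has $\re(Ag_1)>0$.

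The space $H$ has real dimension four. So some nonzero $g_0\in H$ has $Ag_0=\iu\vartheta$ with $\vartheta$ real. The vector $\vartheta$ is not a multiple of $\one$, because $\one^\T A^{-1}\one=v^\Hn yv\ne0$. For $w=\iu\vartheta$, the left side of \eqref{eq:w2} equals $\frac{\sqrt3}2(\Gamma\vartheta)^\psi$. The entries of $\Gamma\vartheta$ sum to zero and are not all zero, so one of them is negative. This fixes $\psi$.

Take $\bar h=t(g_0+t'g_1)$ with $t,t'>0$. Then $\re w>0$, and \eqref{eq:w2} holds if $t'$ is small. A small $t$ now gives \eqref{eq:w1} and $p\|h\|\le1$.
\end{IEEEproof}

Let $\omega:=(\Gamma W_{n+1,n+1}\Gamma^\T)_{\psi\psi}$ be the squared voltage across the pair $\psi$ at the last bus. It equals $3$ in the flat solution.

The construction below repeats one step at every bus. A second eigenvalue of order $a^2$ lets the delta load move power of order $a$ between phases. This lowers the next voltages by order $a$. The room created below the upper limit is then filled by a second eigenvalue of order $a$.

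\begin{lemma}\label{lem:cascade}
Let Assumption~\ref{as:line} hold, and fix a sufficiently small $\eta\in(0,1/2]$, independent of $n$. For every $\beta\in(0,\eta]$ there is a tuple that is a state for every choice of convex models and satisfies
\begin{subequations}
\begin{align}
&\|s_0\|\le\beta^{2^{n+1}},\label{eq:c1}\\
&\|N_{n+1}(W)\|\le1,\qquad\re\one^\T N_{n+1}(W)\ge c\beta^2,\label{eq:c2}\\
&\omega\ge3+c\beta^2.\label{eq:c3}
\end{align}
\end{subequations}
In the standard model it can be represented with
\begin{equation}\label{eq:c4}
\sum_{j=1}^n\tr\rho_j\le np^2+C.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The constants in $O(\cdot)$ below do not depend on $\eta$, $\beta$, $n$ or $j$. Let $a_0:=0$ and
\begin{align*}
a_j&:=\eta\,2^{j-n-2}\beta^{2^{n+1-j}}&&(1\le j\le n+1),\\
\gamma_j&:=\eta\,2^{j-n}&&(1\le j\le n).
\end{align*}
All these numbers are at most $\eta$, and
\begin{equation}\label{eq:seq}
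\gamma_ja_j=a_{j+1}^2,\qquad a_j\le\eta a_{j+1},\qquad a_{n+1}=\eta\beta/2.
\end{equation}
Take $h$ and $w$ from Lemma~\ref{lem:direction}. We construct $W=xx^\Hn+ee^\Hn$ with
\[
e_j:=a_j\,v\circ h,\qquad x_j:=v+\xi_j,
\]
starting from $\xi_0:=0$ and $\xi_1:=-a_1^2\,v\circ w$. Then $s_0=-v\circ\overline{y\xi_1}=a_1^2ph$. This proves \eqref{eq:c1} and shows that $\one^\T s_0=0$.

\emph{Balance equations and device models.} Let $1\le j\le n$, and suppose that
\begin{equation}\label{eq:induction}
\|\xi_k\|\le(\|w\|+1)\,a_k^2\qquad\text{for }k\le j.
\end{equation}
For small $\eta$, Lemma~\ref{lem:two} applies to $(x_j,e_j,\gamma_j)$ with $V^\circ=v$. Let $\sigma_j$ be the vector it provides. By \eqref{eq:shift}, \eqref{eq:flat} and \eqref{eq:seq},
\[
\sigma_j-p\one=-\gamma_ja_jph+O(a_j^2)=-a_{j+1}^2ph+O(a_j^2).
\]
The contribution of $e$ to the network power is
\[
N_j(ee^\Hn)=e_j\circ\overline{y(2e_j-e_{j-1}-e_{j+1})}=O(a_ja_{j+1}).
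\]
The balance equation at bus $j$ holds exactly if we define
\[
\xi_{j+1}:=2\xi_j-\xi_{j-1}+z\,\overline{\big(\sigma_j-p\one+N_j(ee^\Hn)\big)/x_j}.
\]
Since $\one/\bar x_j=v+O(a_j^2)$ and $pz(v\circ\bar h)=v\circ w$, we get
\[
\xi_{j+1}=-a_{j+1}^2\,v\circ w+O(a_ja_{j+1}).
\]
The remainder is $O(\eta a_{j+1}^2)$ by \eqref{eq:seq}. For small $\eta$, this extends \eqref{eq:induction} to $j+1$. By induction,
\begin{equation}\label{eq:xi}
\xi_j=-a_j^2\,v\circ w+O(\eta a_j^2)\qquad(1\le j\le n+1).
\end{equation}

\emph{Voltage limits.} By \eqref{eq:xi}, the diagonal entry of $W_{jj}$ on phase $\phi$ is
\[
1-a_j^2\big(2\re w^\phi-|h^\phi|^2+O(\eta)\big).
\]
By \eqref{eq:w1}, it lies in $[V_{\min}^2,1]$ for small $\eta$. So the tuple is a state.

\emph{The last bus.} We have $N_{n+1}(W)=O(a_{n+1}^2)$, so its norm is at most $1$ for small $\eta$. Each $\sigma_j$ is an average of physical withdrawals, so $\one^\T\sigma_j=3p$. Hence $\one^\T N_j(W)=0$ for $0\le j\le n$. Applying \eqref{eq:loss} to $x$ and to $e$ gives
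\[
\re\one^\T N_{n+1}(W)\ge(a_{n+1}-a_n)^2(v\circ h)^\Hn G(v\circ h),
\]
where $G=(y+y^\Hn)/2\succ0$. With \eqref{eq:seq}, this proves \eqref{eq:c2}. Next,
\[
\omega\ge|(\Gamma x_{n+1})^\psi|^2\ge3+2\re\big[\,\overline{(\Gamma v)^\psi}\,(\Gamma\xi_{n+1})^\psi\big].
\]
So \eqref{eq:w2} and \eqref{eq:xi} give \eqref{eq:c3} for small $\eta$.

Finally, \eqref{eq:trace} gives $\tr\rho_j=p^2+O(a_j^2+\gamma_j^2)$. These errors are dominated by a geometric series, which proves \eqref{eq:c4}.
\end{IEEEproof}

To complete the instance, place a wye generator at bus $n+1$ and maximize its active output. For $0\le\varepsilon\le1$, the cost and the remaining constraints are
\begin{equation}\label{eq:instance}
f=-\re\one^\T s_{n+1},\qquad\|s_{n+1}\|\le1,\qquad\|s_0\|\le\varepsilon.
\end{equation}
Let $J_{\rm AC}(\varepsilon)$, $J_{\mathcal K}(\varepsilon)$ and $J_{\rm Y}(\varepsilon)$ be the supremum of the output in \eqref{eq:opf}, in \eqref{eq:relax}, and in the relaxation of the wye version.

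\begin{theorem}\label{thm:cascade}
Consider the feeder above with \eqref{eq:instance}, under Assumption~\ref{as:line} and with $v$ interior to $\mathcal U$. For all $n\ge1$ and $\varepsilon\in[0,1]$:
\begin{enumerate}
\item $J_{\rm AC}(\varepsilon)$ and $J_{\rm Y}(\varepsilon)$ lie in $[0,C^n\varepsilon]$.
\item $J_{\mathcal K}(\varepsilon)\ge c\,\varepsilon^{2^{-n}}$ for every choice of convex models.
\item $J_{\mathcal K}(\varepsilon)\le C\varepsilon^{2^{-n}}$ if the models are contained in $\mathcal K^R$.
\item For $\varepsilon=0$ the standard relaxation is exact. Its only feasible $W$ is the rank-one matrix of the flat solution.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The flat solution is feasible and has zero output. Moreover, $\|s_{n+1}\|=\|N_{n+1}(W)\|\le C\dev(W)$. Parts 1 and 3 thus follow from Lemma~\ref{lem:upper}. So does part 4, because each feasible point of the standard relaxation satisfies some finite current limit $R$.

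For part 2 with $\varepsilon>0$, apply Lemma~\ref{lem:cascade} with $\beta=\eta\,\varepsilon^{2^{-n-1}}$. Then $\|s_0\|\le\varepsilon$, and the output is at least $c\eta^2\varepsilon^{2^{-n}}$.
\end{IEEEproof}

If $R>p^2$ and $\mathcal U$ is small enough, then $\mathcal K^R$ is a convex model. By parts 2 and 3, it has the same error as the exact convex hull, up to a constant factor.

\begin{remark}[Precision and Certificates]
Take $\varepsilon=0$ and the standard model, so that the optimal value is $0$. Let $c$ be the constant in part 2. Some point violates only the constraint $s_0=0$, by at most $2^{-2^n}$, and has cost at most $-c/2$. A feasibility tolerance must therefore have more than $2^n$ binary digits to rule out a constant error.

Dual certificates are affected in the same way. Suppose that a multiplier $\mu$ proves $f+\re(\mu^\Hn s_0)\ge-c/4$ at all points that satisfy the other constraints. Evaluating at the point above gives $\|\mu\|\ge(c/4)\,2^{2^n}$.
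\end{remark}

\begin{remark}[Singularity Degree]
Consider a feasible semi-definite system of singularity degree $d$. By Sturm's theorem \cite[Theorem~3.3]{sturm}, a bounded family of points with residual $O(\varepsilon)$ lies within $O(\varepsilon^{2^{-d}})$ of its feasible set. Hence the relaxation with $\mathcal K^R$, $R>p^2$, has singularity degree at least $n$ when $\varepsilon=0$. This growth rate is the largest possible, since the degree is smaller than the order of the matrix variable \cite{sremac}, which is $O(n)$.
\end{remark}

\subsection{The Weight of the Trace Penalty}
The same mechanism affects the penalized relaxation in exact arithmetic, with no hard constraint $s_0=0$. Keep the feeder, and use the standard model with $\mathcal U=\Complex^3$. Add at bus $n+1$ a fixed load $P>0$ across the pair $\psi$. Replace \eqref{eq:instance} by the tracking problem
\begin{equation}\label{eq:tracking}
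f=\|s_0\|^2,\qquad\|s_0\|\le1,\qquad\|s_{n+1}\|\le P+1.
\end{equation}
The penalized relaxation attains its optimum, since its sublevel sets are compact.

\begin{theorem}\label{thm:penalty}
Under Assumption~\ref{as:line}, there is $P>0$, independent of $n$, for which instance \eqref{eq:tracking} has the following properties.
\begin{enumerate}
\item The unpenalized relaxation attains its optimum, and every optimal $W$ is the rank-one matrix of the flat solution. Some AC-feasible point satisfies strictly the bounds in \eqref{eq:tracking} and the voltage limits at buses $1,\dots,n+1$.
\item If $\lambda\ge2^{-2^n}$, every optimal solution of the penalized relaxation has $\dev(W)\ge c$. If also $\lambda\le c^n$, then $W$ has rank greater than one.
\item For every $\lambda>0$, every optimal solution of the penalized relaxation has $\dev(W)\le C\lambda^{2^{-n-1}}$. With wye loads at buses $1,\dots,n$, it has $\dev(W)\le C^n\sqrt\lambda$.
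\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part 1.} The flat solution is feasible and has $f=0$. Any point with $f=0$ has $\dev(W)=0$ by Lemma~\ref{lem:upper}. By \eqref{eq:scale}, the profile $V_j=(1-j\tau)v$ balances buses $1,\dots,n$. It satisfies the stated inequalities strictly for small $\tau>0$.

\emph{Part 3.} Let $T:=\sum_{j=1}^{n+1}\tr\rho_j$. Its value in the flat solution is $T^\circ=np^2+P^2/3$. For each pair $\chi$, \eqref{eq:standard} and the Cauchy--Schwarz inequality give
\[
|s_{\Delta,j}^\chi|^2\le(\Gamma W_{jj}\Gamma^\T)_{\chi\chi}\,(\rho_j)_{\chi\chi}.
\]
The three numbers $(\Gamma W_{jj}\Gamma^\T)_{\chi\chi}$ sum to at most $3\tr W_{jj}\le9$. For $j\le n$ they are positive, and their reciprocals sum to at least $1$. Every feasible point therefore has
\begin{equation}\label{eq:rholow}
\tr\rho_j\ge p^2\quad(1\le j\le n),\qquad\tr\rho_{n+1}\ge P^2/\omega.
\end{equation}
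An optimal solution satisfies $\|s_0\|^2+\lambda T\le\lambda T^\circ$. With \eqref{eq:rholow}, this gives
\begin{equation}\label{eq:s0}
\|s_0\|^2\le\lambda P^2/3,\qquad\tr\rho_j\le p^2+P^2/3.
\end{equation}
The first inequality also holds with wye loads, where $T^\circ=P^2/3$. Part 3 now follows from Lemma~\ref{lem:upper}.

\emph{Part 2.} Take the state of Lemma~\ref{lem:cascade} with $\beta=\eta$. Let $\one_\psi$ be the unit vector of the pair $\psi$, and let $g:=\Gamma^\T\one_\psi$. Set
\[
X_{n+1}:=\frac P\omega W_{n+1,n+1}\,g\one_\psi^\T,\qquad
\rho_{n+1}:=\frac{P^2}\omega\one_\psi\one_\psi^\T.
\]
The block in \eqref{eq:standard} equals $BW_{n+1,n+1}B^\Hn$, where $B$ stacks the identity on top of $(P/\omega)\one_\psi g^\T$. So it is positive semi-definite, and $\diag(\Gamma X_{n+1})=P\one_\psi$. Moreover,
\[
\|\sigma_{n+1}\|\le\frac P\omega\|W_{n+1,n+1}\,g\|\le P\sqrt{3/\omega}\le P.
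\]
By \eqref{eq:c2}, the generator can supply $\sigma_{n+1}+N_{n+1}(W)$. The point is therefore feasible.

The constants in \eqref{eq:c3} and \eqref{eq:c4} do not depend on $P$. With these constants, choose $P$ so that
\[
P^2\Big(\frac13-\frac1{3+c\eta^2}\Big)\ge C+2.
\]
The constructed point then has $T\le T^\circ-2$. By \eqref{eq:c1}, it also has $\|s_0\|^2\le2^{-2^n}\le\lambda$. Its penalized cost is thus at most $\lambda(T^\circ-1)$.

Every optimal solution consequently has $T\le T^\circ-1$. By \eqref{eq:rholow}, it satisfies $P^2/\omega\le P^2/3-1$, so $\omega\ge3+9/P^2$. Since $\omega-3\le2\dev(W)$, we obtain $\dev(W)\ge9/(2P^2)$.

If its $W$ has rank one, Lemma~\ref{lem:upper} and \eqref{eq:s0} give $9/(2P^2)\le C^nP\sqrt{\lambda/3}$. This is impossible for $\lambda\le c^n$ once $c$ is small enough.
\end{IEEEproof}

The instance satisfies the hypotheses of \cite[Theorem~4]{source}, and the penalized voltage matrices converge to the optimal one as $\lambda\to0$. By parts 2 and 3, reaching a fixed small error takes $\log(1/\lambda)=\Theta(2^n)$. Algorithm~2 of \cite{source} reports failure on the whole interval $2^{-2^n}\le\lambda\le c^n$.

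\section{Other Formulations}\label{sec:other}
We have worked in the bus injection model. On a tree with invertible line impedances, \cite[Proposition~1]{source} gives maps in both directions between the feasible sets of its relaxation and of the branch flow relaxation. These maps preserve $s$, $s_\Delta$, $X_j$, $\rho_j$ and the bus voltage matrices. Our statements about optimal values and bus voltage matrices therefore hold for the branch flow model as well.

A different strengthening ties the device currents to the line currents. Let $\zeta$ collect all voltages and all line, wye and delta currents, and write Ohm's and Kirchhoff's laws as $M\zeta=0$. The \emph{full first-order relaxation} replaces $\zeta\zeta^\Hn$ by a single matrix $Z\succeq0$ with $MZ=0$. The power equations, the substation condition and the magnitude limits are linear in $Z$. This relaxation does not escape Theorem~\ref{thm:cascade}.

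\begin{proposition}\label{prop:full}
Part 2 of Theorem~\ref{thm:cascade} holds for the full first-order relaxation. It still holds with limits on all current magnitudes, provided that these are slack at the flat solution by a margin independent of $n$. The constant $c$ then also depends on the margin.
\end{proposition}
\begin{IEEEproof}
Take the state of Lemma~\ref{lem:cascade}, and define $Z=\Phi\Phi^\Hn$ by a factor with two columns. The rows for $V_j$ are $[x_j\ e_j]$. The rows for $I_{\Delta,j}$ are
\[
\tfrac1{\sqrt2}\,\big[I_\Delta(V_j^+)\ \ I_\Delta(V_j^-)\big]\,Q_j^\T,
\]
where $V_j^\pm$ and $Q_j$ come from the proof of Lemma~\ref{lem:two}. These rows reproduce $W$, $X_j$ and $\rho_j$.

Define the rows for the line and wye currents by Ohm's and Kirchhoff's laws, so that $MZ=0$. The wye power at bus $j$ is then $N_j(W)+\sigma_j=s_j$, as required. Each row of $\Phi$ is within $O(\eta)$ of the corresponding row of $[\zeta^\circ\ 0]$, where $\zeta^\circ$ is the flat solution. So the current limits hold for small $\eta$.
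\end{IEEEproof}

\section{Discussion and Future Work}\label{sec:discussion}
First, our results do not contradict the theorems of \cite{source}, which are conditional on a rank-one $W$. They limit how often that condition holds and how stable it is. Table~III of \cite{source} reports a cost of $100.00$ for $\lambda=0$, and costs of $104.78$ and $104.79$ for $\lambda=1$ and $\lambda=10$. Only the last two come with negligible constraint violation. This pattern is consistent with a genuine gap, but we have not tested \eqref{eq:price} on that feeder.

Second, Theorem~\ref{thm:price} is restricted to the models of Definition~\ref{def:model}. It does not cover constraints that couple device currents with line currents. Proposition~\ref{prop:full} extends only the amplification bound to the first-order version of such coupling. Higher-order relaxations that span lines are not covered. Neither are device models that exploit a binding voltage limit, because the operating voltage is then not interior to $\mathcal U$.

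Third, Theorems~\ref{thm:cascade} and~\ref{thm:penalty} are worst-case statements in which all upper voltage limits bind. We have not estimated their constants for test feeders. Theorem~\ref{thm:penalty} concerns the rank of the solution and its distance to the optimum; the cost itself is $O(\lambda)$ by \eqref{eq:s0}.

Finally, some condition on the line is necessary. Suppose that $z$ is a scalar multiple of the identity, and use the standard model. Let $S_j$ be the total power sent from bus $j$ to bus $j+1$, and let $l_j\ge0$ be the relaxed total squared current on that line. Treating $z$ as a scalar, we have $S_{j+1}=S_j-zl_j$ and
\[
\tr W_{j+1,j+1}=\tr W_{jj}-2\re(\bar zS_j)+|z|^2l_j.
\]
Summing over $j$ and using the upper limit gives $\sum_jl_j=O(n\varepsilon)$. Hence $J_{\mathcal K}(\varepsilon)=O(n\varepsilon)$. We leave open whether unbalanced flows can produce doubly exponential amplification on transposed lines.

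\section{Conclusion}
Any convex model of a loaded delta device that is valid around its operating voltage lets a small second eigenvalue of the bus voltage matrix move power of the order of its square root between phases. When nodal prices exist and satisfy \eqref{eq:price}, this creates a relaxation gap. On the feeders constructed here the standard relaxation is exact, but the square roots compound to the exponent $2^{-n}$, while the AC problem and the wye relaxation respond linearly. As a consequence, the solver tolerance and the weight of the trace penalty may have to be doubly exponentially small in the number of delta connections.

\end{document}
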